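# On Separable Nonlinear Least Squares Problems with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For unconstrained separable least squares problems, variable projection is asymptotically at least as fast as the Gauss-Newton method, and Liu and Yuan obtained its rates with two unseparated approximate Hessians. We show that constraints can destroy this advantage, and we propose an unseparated method which restores it. The method uses only first derivatives at the current point, and its subproblem contains two copies of the linear variables. Suppose that the Gauss-Newton model grows quadratically on the feasible set at the solution, and that the Gauss-Newton convergence factor is less than one. We prove that the factor of the new method is no larger, on every closed semialgebraic feasible set and, more generally, under twice epi-differentiability. Under constant rank and strict complementarity conditions, which cover the unconstrained case, the exact version of the method has a worst-case factor which no approximate Hessian built from the current first derivatives can improve. This factor is strictly below the worst-case factors of both classical variable projection methods when a coupling matrix has full column rank.

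*Mathematics subject classification:* 65K05, 90C30.

*Key words:* Separable nonlinear least squares problem, Nonseparable constraints, Variable projection method, Gauss-Newton method, Asymptotical convergence rate.

## 1. Introduction

This paper is concerned with the problem

$$\min_{x=(a,b)\in X}\ \psi(x)=\tfrac12\|\varphi(x)\|^2,\qquad \varphi(a,b)=y(b)-\Phi(b)a, \tag{1.1}$$

where $y:\mathbb R^q\to\mathbb R^m$, $\Phi:\mathbb R^q\to\mathbb R^{m\times p}$, $n=p+q$, and $X\subset\mathbb R^n$ is closed. It arises when data are fitted by a linear combination of parametrized functions. The set $X$ may impose bounds, norm restrictions or sparsity, and it may couple $a$ with $b$.

For $X=\mathbb R^n$, Golub and Pereyra [3] eliminate $a$ and apply the Gauss-Newton method to the reduced problem. Kaufman [6] uses a cheaper Jacobian. Ruhe and Wedin [13] proved that, when the unseparated Gauss-Newton method has convergence factor below one, neither of these variable projection methods has a larger factor. Further comparisons are given in [1, 4].

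Liu and Yuan [10] introduced two approximate Hessians $H^{(1)}$ and $H^{(2)}$ in the full space. Their main result [10, Theorem 3.2] says that these matrices have the rates of Kaufman's method and of Golub and Pereyra's method, respectively. Their aim was to treat nonseparable constraints. The theorem, however, concerns $X=\mathbb R^n$, and the constrained case was left for further study.

Several kinds of constraints have been treated by elimination: separable equalities [7], bounds [16], nonsmooth terms [8], and convex constraints on $b$ [20]. Shearer and Gilbert [15] take an unseparated step and then adjust $a$ so as to reduce $\psi$. To our knowledge, the comparison of Ruhe and Wedin has not been extended to general feasible sets. Section 4 shows that the direct extensions are false. With one linear constraint, the iterations based on $H^{(1)}$ and $H^{(2)}$ can be unstable although the Gauss-Newton factor is arbitrarily small. With nonnegativity constraints, the same can happen to variable projection, and to exact adjustment of $a$.

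We therefore use the separable structure in a different way. The results are local and concern unit steps, with subproblems solved globally in a small trust region. They assume that the model grows quadratically on $X$ at the solution.

1. If the indicator of $X$ is twice epi-differentiable, for instance if $X$ is semialgebraic, we find the exact factor of the constrained Gauss-Newton method (Theorem 3.2). When it is below one, our methods are at least as fast (Theorem 3.3). No convexity, separability, constraint qualification or strict complementarity is needed.
2. Under a constant rank condition, which every polyhedron satisfies, the gain is strict if the slowest directions interact with linear variables that can move both ways (Theorem 3.4).
3. Under the same rank condition and strict complementarity, we find the exact worst-case factor of the exact version of our method, over problems with given first-order data and Gauss-Newton factor at most $r<1$. No first-order approximate Hessian does better. If the coupling matrix has full column rank, this improves strictly on the worst cases of the two rates in [10], even for $X=\mathbb R^n$ (Theorem 3.5).

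As in [10, 13], we compare methods without memory. Secant updates, such as that of [1], use more information and are outside the comparison.

Section 2 describes the methods and Section 3 analyzes them. Four test problems are worked out in Section 4, and Section 5 discusses the limits of the results.

## 2. A Doubled Unseparated Framework

We first recall the standard iteration and then explain how it is modified.

### 2.1. General methods for constrained least squares problems

Let $H(x)$ be a symmetric approximate Hessian, and fix a radius $\Delta>0$. At $x_k\in X$ write $g_k=\nabla\psi(x_k)$, $H_k=H(x_k)$ and

$$\mathcal D_k=\{d:\ x_k+d\in X,\ \|d\|\le\Delta\}.$$

The standard iteration is

$$x_{k+1}=x_k+d_k,\qquad d_k\in\arg\min_{d\in\mathcal D_k}\ g_k^Td+\tfrac12d^TH_kd. \tag{2.1}$$

The Gauss-Newton method takes $H^{GN}=J^TJ$, where $J=(\varphi_a,\varphi_b)$. Since $\varphi$ is affine in $a$,

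$$\nabla^2\psi=H^{GN}+\begin{pmatrix}0&B\\ B^T&\varphi_{bb}^T\varphi\end{pmatrix},\qquad B_{ij}=-\Big(\frac{\partial\Phi_i}{\partial b_j}\Big)^T\varphi, \tag{2.2}$$

where $\Phi_i$ is the $i$-th column of $\Phi$. Thus the first $p$ rows of $\nabla^2\psi$ require only first derivatives. This observation is the basis of [10].

Put $\mathcal L=\mathbb R^p\times\{0\}$. For a subspace $U\subset\mathcal L$ with basis matrix $F$, define

$$J_C=((JF)^+)^TF^T(\nabla^2\psi-H^{GN}),\qquad H_U^{(i)}=(J+J_C)^T(J+J_C)+(i-1)J_C^TJ_C,\quad i=1,2. \tag{2.3}$$

For $U=\mathcal L$ we have $J_C=(0,\varphi_C)$ with $\varphi_C=(\varphi_a^+)^TB$, and (2.3) gives the matrices $H^{(1)},H^{(2)}$ of [10].

### 2.2. Motivation of the approach

Once $y$, $\Phi$ and their derivatives have been evaluated at $b_k$, the residual can be linearized at any point $x_k+s$ with $s\in\mathcal L$, without a new evaluation. Kaufman's method chooses $s$ to minimize $\psi(x_k+s)$. Under constraints this choice can spoil the next step, as Problem 3 in Section 4 shows.

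We minimize instead the sum of $\psi(x_k+s)$ and the value which the model built at $x_k+s$ predicts for the next point $x_k+d$. To second order, this sum is $2\psi(x_k)+m_k(s,d)$, where

$$m_k(s,d)=g_k^T(s+d)+\tfrac12s^TH_ks+\tfrac12d^TH_kd+s^T(\nabla^2\psi(x_k)-H_k)d. \tag{2.4}$$

The expression is symmetric in $s$ and $d$, and the analysis rests on this symmetry. For $s\in\mathcal L$ it needs no second derivatives of $y$ or $\Phi$. For the basic choice $H=H^{GN}$, the last term is just $s_a^TBd_b$, so neither a pseudo-inverse nor an estimate of the active set is required.

### 2.3. Methods based on the doubled scheme

Let $\mathcal S_k=\mathcal D_k\cap\mathcal L$. We give two versions, with termination tests omitted.

**Algorithm 2.1.** (Doubled Unseparated Method: Exact Version)

*Step 1.* Choose $x_0\in X$ and $\Delta>0$. Set $k:=0$.

*Step 2.* Find a minimizer $(s_k,d_k)$ of $m_k$ on $\mathcal S_k\times\mathcal D_k$.

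*Step 3.* Set $x_{k+1}=x_k+d_k$, $k:=k+1$, and return to Step 2.

**Algorithm 2.2.** (Doubled Unseparated Method: Alternating Version)

*Step 1.* Choose $x_0\in X$ and $\Delta>0$. Set $k:=0$.

*Step 2.* Find in turn

$$\bar d_k\in\arg\min_{\mathcal D_k}m_k(0,\cdot),\qquad s_k\in\arg\min_{\mathcal S_k}m_k(\cdot,\bar d_k),\qquad d_k\in\arg\min_{\mathcal D_k}m_k(s_k,\cdot).$$

*Step 3.* Set $x_{k+1}=x_k+d_k$, $k:=k+1$, and return to Step 2.

The subproblem of Algorithm 2.1 may be nonconvex. Those of Algorithm 2.2 are convex whenever $X$ is convex and $H_k\succeq0$.

In both algorithms,

$$m_k(s_k,d_k)=\min_{d\in\mathcal D_k}m_k(s_k,d)\le\min_{d\in\mathcal D_k}m_k(0,d). \tag{2.5}$$

Moreover, for some step $\bar d_k$ of (2.1),

$$m_k(s_k,d_k)\le\min_{s\in\mathcal S_k}m_k(s,\bar d_k). \tag{2.6}$$

Iteration (2.1) itself satisfies (2.5) with $s_k=0$.

If $\Phi$ has full column rank and $H=H^{(i)}$, the last term of (2.4) vanishes for $s\in\mathcal L$. For $X=\mathbb R^n$, both algorithms then reduce near the solution to the unit-step iteration of [10].

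## 3. Convergence Analysis

Fix a nonisolated point $x^*$ of $X$, and write

$$Z=X-x^*,\quad g_*=\nabla\psi(x^*),\quad A=\nabla^2\psi(x^*),\quad H_*=H(x^*),\quad M=H_*-A,$$

$$N(z)=2g_*^Tz+z^TH_*z,\qquad \Psi(u,w)=N(u)+N(w)-2u^TMw. \tag{3.1}$$

**Assumption 3.1.** The functions $y$ and $\Phi$ are $C^2$ near $b^*$, $H$ is continuous at $x^*$, and there is $\sigma>0$ such that

$$N(z)\ge\sigma\|z\|^2\qquad\text{for all }z\in Z\text{ near }0. \tag{3.2}$$

For $X=\mathbb R^n$ and $H=H^{GN}$, condition (3.2) says that $x^*$ is stationary and $J(x^*)$ has full column rank. Under constraints, both $J(x^*)$ and $\Phi(b^*)$ may be rank deficient.

The radius $\Delta$ is always taken so small that (3.2), and (3.3) below when it is used, hold in the ball of radius $2\Delta$. Along an iteration we put $z_k=x_k-x^*$ and $u_k=z_k+s_k$.

### 3.1. Local convergence rate

We begin with a bound on a single step.

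**Lemma 3.1.** *Let Assumption 3.1 hold. There is a constant $L$ such that iteration (2.1) satisfies*

$$N(u_k)+N(z_{k+1})\le L\,N(z_k)$$

*whenever $x_k$ is close to $x^*$. The same is true of Algorithms 2.1 and 2.2 if, for some $r\in[0,1)$,*

$$u^TMw\le r\sqrt{N(u)N(w)}\qquad\text{for all }u,w\in Z\text{ near }0. \tag{3.3}$$

*Proof.* For $u=z_k+s$ and $w=z_k+d$ we have

$$4(\psi(x_k)-\psi(x^*))+2m_k(s,d)=\Psi(u,w)+o(1)\,(\|z_k\|^2+\|u\|^2+\|w\|^2), \tag{3.4}$$

where $o(1)\to0$ as $z_k\to0$, uniformly in $s$ and $d$. To see this, replace $\psi(x_k)-\psi(x^*)$, $g_k$, $H_k$ and $\nabla^2\psi(x_k)$ by $g_*^Tz_k+\frac12z_k^TAz_k$, $g_*+Az_k$, $H_*$ and $A$. The left side becomes

$$2g_*^T(u+w)+2u^TAw+(u-w)^TH_*(u-w)=\Psi(u,w).$$

The errors of the four replacements are $o(\|z_k\|^2)$, $o(\|z_k\|)$, $o(1)$ and $o(1)$, which proves (3.4).

If $\|z_k\|\le\Delta$, then $-z_k\in\mathcal D_k$. By (2.5) and (3.4),

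$$\Psi(u_k,z_{k+1})\le N(z_k)+o(1)\,(\|z_k\|^2+\|u_k\|^2+\|z_{k+1}\|^2).$$

Under (3.3), the left side is at least $(1-r)(N(u_k)+N(z_{k+1}))$. For (2.1) we have $u_k=z_k$, and the left side is at least $\frac12N(z_{k+1})-2\sigma^{-2}\|M\|^2N(z_k)$. In both cases (3.2) allows the error term to be absorbed. □

The quadratic convergence result [10, Theorem 3.1] now extends to every closed feasible set.

**Theorem 3.1.** *Let Assumption 3.1 hold, and suppose that $\varphi(x^*)=0$ and $H(x)=H^{GN}(x)+O(\|\varphi(x)\|)$. Then, for $x_k$ near $x^*$, Algorithms 2.1 and 2.2 satisfy*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2).$$

*Proof.* Here $g_*=0$ and $M=0$, so Lemma 3.1 gives $\|s_k\|=O(\|z_k\|)$. The inequality $m_k(s_k,d_k)\le m_k(s_k,-z_k)$ reads

$$\big[g_k-H_kz_k+(\nabla^2\psi(x_k)-H_k)s_k\big]^Tz_{k+1}+\tfrac12z_{k+1}^TH_kz_{k+1}\le0.$$

Since $\varphi(x_k)=J(x_k)z_k+O(\|z_k\|^2)$ and $\nabla^2\psi(x_k)-H_k=O(\|z_k\|)$, the bracket is $O(\|z_k\|^2)$. By (3.2) and continuity of $H$, the quadratic term is at least $\frac\sigma4\|z_{k+1}\|^2$. The result follows. □

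### 3.2. Asymptotical convergence rate

Under constraints, the iteration map need not be differentiable or single-valued. We therefore define the *convergence factor* of a method as

$$\limsup_{k\to\infty}\gamma_k^{1/k},\qquad \gamma_k=\limsup_{X\setminus\{x^*\}\ni x_0\to x^*}\ \sup\frac{e(x_k)}{e(x_0)}, \tag{3.5}$$

where $e(x)^2=\|x-x^*\|^2+|g_*^T(x-x^*)|$ and the supremum is over all runs from $x_0$. For $X=\mathbb R^n$ and a differentiable iteration map, (3.5) is the spectral radius used in [10, 13].

By (3.2), $e(x^*+z)^2$ and $N(z)$ are within constant factors of each other for $z\in Z$ near $0$. Suppose the bound of Lemma 3.1 holds and the factor is less than $r<1$. Choosing $l$ with $\gamma_l<r^l$ and grouping the steps in blocks of length $l$, we get $e(x_k)=O(r^k)e(x_0)$ for all $x_0\in X$ near $x^*$.

We write $\rho(H)$, $\rho^E(H)$ and $\rho^A(H)$ for the factors of (2.1), Algorithm 2.1 and Algorithm 2.2, and we put $\rho^{GN}=\rho(H^{GN})$.

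**Assumption 3.2.** The indicator of $X$ is twice epi-differentiable at $x^*$ for $-g_*$. That is, there is an extended real-valued function $\omega$ such that, for every positive sequence $t_j\to0$:

* **(E1)** if $z^j\in Z$ and $z^j/t_j\to w$, then $\liminf 2g_*^Tz^j/t_j^2\ge\omega(w)$;
* **(E2)** if $\omega(w)<\infty$, there are $z^j\in Z$ with $z^j/t_j\to w$ and $2g_*^Tz^j/t_j^2\to\omega(w)$.

This holds at stationary points of problems with finitely many $C^2$ constraints satisfying the Mangasarian-Fromovitz condition [12, Chapter 13].

It also holds for every semialgebraic $X$. Indeed, (E1) and (E2) express the set convergence, as $t\downarrow0$, of the epigraphs $\{(w,\tau):tw\in Z,\ 2g_*^Tw\le t\tau\}$. These sets contain the origin, so the distance from a fixed point to them is a bounded semialgebraic function of $t$. Such a function is monotone near $0$ [2, Chapter 3] and has a limit. Pointwise convergence of the distance functions gives convergence of the sets.

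Define

$$N_0(w)=\omega(w)+w^TH_*w,\qquad \Psi_0(u,w)=N_0(u)+N_0(w)-2u^TMw.$$

As an epi-limit of second-order difference quotients, $N_0$ is lower semicontinuous and positively homogeneous of degree two. Condition (3.2) implies $N_0(w)\ge\sigma\|w\|^2$ and $N_0(0)=0$. Conversely, if $N_0(w)>0$ for all $w\ne0$, then (E1) with $t_j=\|z^j\|$ yields (3.2).

The maximum

$$\bar\rho=\max\{w^TMw':\ N_0(w)\le1,\ N_0(w')\le1\} \tag{3.6}$$

is therefore attained and nonnegative. Inequality (3.3) holds for every $r>\bar\rho$. Otherwise we could divide violating vectors $u,w\to0$ by $\sqrt{N(u)}$ and $\sqrt{N(w)}$, and (E1) would give a limit pair contradicting (3.6).

We next pass to the limit in the iterations. Consider (2.1), or one of the two algorithms when $\bar\rho<1$. Fix $k$, take runs indexed by $j$ with $0\ne z_0^j\to0$, and put $t_j=\sqrt{N(z_0^j)}$. By Lemma 3.1, along a subsequence the limits

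$$\frac{z_i^j}{t_j}\to\bar z_i,\qquad \frac{u_i^j}{t_j}\to\bar u_i,\qquad \frac{N(z_i^j)}{t_j^2}\to\nu_i,\qquad \frac{N(u_i^j)}{t_j^2}\to\mu_i$$

exist for $0\le i\le k$. We call them a *limit orbit*. We have $\nu_0=1$, and (E1) gives $\nu_i\ge N_0(\bar z_i)$ and $\mu_i\ge N_0(\bar u_i)$. Up to constant factors independent of $k$, $\gamma_k^2$ is the supremum of $\nu_k$ over all limit orbits.

Put

$$V_i=\mu_i+\nu_{i+1}-2\bar u_i^TM\bar z_{i+1},\qquad \beta_i=\nu_{i+1}/\mu_i,$$

with $\beta_i=0$ if $\mu_i=0$.

**Lemma 3.2.** *Under Assumptions 3.1 and 3.2, every limit orbit satisfies*

$$\nu_{i+1}=N_0(\bar z_{i+1})=\bar u_i^TM\bar z_{i+1}=-\min_w\{N_0(w)-2\bar u_i^TMw\}, \tag{3.7}$$

$$\beta_i\le\bar\rho^2,\qquad V_0\le1,\qquad V_{i+1}\le(1-\beta_i)\nu_{i+1}=\beta_iV_i. \tag{3.8}$$

*Proof.* Let $N_0(w)<\infty$. The points supplied by (E2) tend to $0$, so they give admissible trial steps in (2.5). Divide (3.4) by $t_j^2$ and let $j\to\infty$. The two parts of (2.5) become

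$$\nu_{i+1}-2\bar u_i^TM\bar z_{i+1}\le N_0(w)-2\bar u_i^TMw, \tag{3.9}$$

$$V_i\le\nu_i+N_0(w)-2\bar z_i^TMw. \tag{3.10}$$

Taking $w=\bar z_{i+1}$ in (3.9) gives $\nu_{i+1}=N_0(\bar z_{i+1})$. Hence $\bar z_{i+1}$ minimizes the right side of (3.9). Differentiating along the ray $w=\tau\bar z_{i+1}$ at $\tau=1$ gives the rest of (3.7).

By (3.6) and (3.7), $\nu_{i+1}\le\bar\rho\sqrt{\mu_i\nu_{i+1}}$. Thus $\nu_{i+1}=\beta_i\mu_i$ with $\beta_i\le\bar\rho^2$, and $V_i=(1-\beta_i)\mu_i$. Taking $w=0$ in (3.10) gives $V_0\le1$.

Finally, apply (3.10) at index $i+1$ with $w=\beta_i\bar u_i$. Since $M$ is symmetric, (3.7) yields

$$V_{i+1}\le\nu_{i+1}+\beta_i^2\mu_i-2\beta_i\nu_{i+1}=(1-\beta_i)\nu_{i+1}=\beta_iV_i.\qquad\square$$

The lemma first gives the exact rate of the standard iteration.

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, $\rho(H)$ equals the number $\bar\rho$ in (3.6).*

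*Proof.* For (2.1) we have $\bar u_i=\bar z_i$ and $\mu_i=\nu_i$. Hence $\nu_k\le\bar\rho^{2k}$ and $\rho(H)\le\bar\rho$.

Suppose $\bar\rho>0$, and let $(w,w')$ attain (3.6). Then $N_0(w)=N_0(w')=1$, and (E2) provides a limit orbit with $\bar z_0=w$. The trial vector $\bar\rho w'$ in (3.7) gives $\beta_0=\nu_1\ge\bar\rho^2$. The trial vector $\beta_i\bar z_i$ in (3.7) at index $i+1$ gives $\nu_{i+2}\ge\beta_i\nu_{i+1}$, so $\beta_{i+1}\ge\beta_i$. This orbit therefore has $\nu_k=\bar\rho^{2k}$. □

We can now prove the main comparison.

**Theorem 3.3.** *Let Assumption 3.2 hold.*

(i) *If $H$ satisfies Assumption 3.1 and $\rho(H)<1$, then*

$$\max\{\rho^E(H),\rho^A(H)\}\le\rho(H).$$

(ii) *Suppose $H^{GN}$ satisfies Assumption 3.1 and $\rho^{GN}<1$. Let $U\subset\mathcal L$ be a subspace with $X+U=X$. Then $H_U^{(i)}$ satisfies Assumption 3.1, and*

$$\max\{\rho^E(H_U^{(i)}),\rho^A(H_U^{(i)})\}\le\rho(H_U^{(i)})\le\rho^{GN},\qquad i=1,2.$$

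*Proof.* (i) By Theorem 3.2, $\bar\rho=\rho(H)<1$. By (3.8), every limit orbit of either algorithm satisfies

$$\nu_k=\frac{\beta_{k-1}V_{k-1}}{1-\beta_{k-1}}\le\frac{\bar\rho^{2k}}{1-\bar\rho^2}.$$

(ii) Let $M$ and $N_0$ refer to $H^{GN}$, and evaluate all matrices at $x^*$. Applying (3.2) to opposite vectors of $U$ shows that $g_*\perp U$ and that $J$ is injective on $U$. Hence $\omega$ is invariant under translations by $U$, and $H_U^{(i)}$ is continuous at $x^*$.

For $w$ with $\omega(w)<\infty$, write $w=w^0+w^1$ with $w^0\in U$ and $Jw^1\perp JU$. Put

$$\xi=Jw^0,\qquad \eta=J_Cw=J_Cw^1,\qquad \alpha=N_0(w^1).$$

Both $\xi$ and $\eta$ lie in $JU$. Use primes for a second such vector $w'$, and put $\pi=(w^1)^TMw'^1$. By (2.2) and (2.3), $M$ vanishes on $U\times U$ and $\xi^T\eta'=-(w^0)^TMw'$. Hence

$$N_0(w)=\|\xi\|^2+\alpha,\qquad w^TMw'=\pi-\xi^T\eta'-\xi'^T\eta.$$

Take $r\in(\rho^{GN},1)$. By Theorem 3.2, $2w^TMw'\le r(N_0(w)+N_0(w'))$. In this inequality $\xi$ and $\xi'$ can be varied freely in $JU$, with the other quantities fixed. The choice $\xi=-\eta'/r$, $\xi'=-\eta/r$ gives

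$$2\pi\le r(\alpha+\alpha')-\frac{\|\eta\|^2+\|\eta'\|^2}{r}. \tag{3.11}$$

The corresponding objects for $H_U^{(i)}$ are

$$N_0^{(i)}(w)=\|\xi+\eta\|^2+\alpha+(i-1)\|\eta\|^2,\qquad w^TM^{(i)}w'=\pi+i\,\eta^T\eta'.$$

If $N_0^{(i)}(w)=0$, then successively $w^1=0$, $\eta=0$, $\xi=0$ and $w=0$. So (3.2) holds for $H_U^{(i)}$. Since $i-1/r\le r(i-1)$ for $i=1,2$, inequality (3.11) yields

$$2w^TM^{(i)}w'\le r(\alpha+\alpha')+(i-1/r)(\|\eta\|^2+\|\eta'\|^2)\le r\big(N_0^{(i)}(w)+N_0^{(i)}(w')\big).$$

Thus $\rho(H_U^{(i)})\le r$ by Theorem 3.2. Let $r\downarrow\rho^{GN}$ and apply (i). □

Several ingredients have antecedents. Local rates of projected and proximal gradient methods are known when the iteration can be linearized [9, 19], which Theorem 3.2 does not require. For polyhedral $X$ and $H_*\succ0$, the number (3.6) is the positive part of a cone-constrained singular value in the sense of [14]. Symmetric functions of two consecutive states are used for discrete dynamical systems in [11]. The minimum of the left side of (3.4) over $d$, at $s=0$, is up to constants the sum of $\psi$ and a variable metric form of the forward-backward envelope [18].

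### 3.3. Size of the gain

To obtain strict inequalities, we need some control of the sections of $X$ with $b$ fixed.

**Assumption 3.3.** Near $x^*$, the set $X$ is given by finitely many $C^2$ constraints $c_l=0$ ($l\in\mathcal E$) and $c_l\le0$ ($l\in\mathcal I$), all active at $x^*$. There are multipliers with $g_*+\sum_l\lambda_l\nabla c_l(x^*)=0$ and $\lambda_l\ge0$ for $l\in\mathcal I$. For each index set $I$, both $\partial c_I/\partial x$ and $\partial c_I/\partial a$ have constant rank near $x^*$.

This is Janin's constant rank condition [5], imposed in $x$ and in $a$. It holds at every stationary point on a polyhedron, and at every stationary point with $a^*\ne0$ on a Euclidean ball centered at the origin.

Write $n_l=\nabla c_l(x^*)$ and $\Omega=\sum_l\lambda_l\nabla^2c_l(x^*)$. The critical cone is

$$T=\{w:\ n_l^Tw=0\ (l\in\mathcal E),\ \ n_l^Tw\le0\ (l\in\mathcal I),\ \ g_*^Tw=0\}.$$

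On $T$ we have $n_l^Tw=0$ whenever $\lambda_l\ne0$.

**Lemma 3.3.** *Assumption 3.3 implies Assumption 3.2, with $\omega(w)=w^T\Omega w$ on $T$ and $\omega=+\infty$ elsewhere.*

*Moreover, let $t_j\to0$ be positive, and let $z^j\in Z$ satisfy $z^j/t_j\to z\in T$ and $N(z^j)/t_j^2\to N_0(z)$. For each $u\in T\cap(z+\mathcal L)$ there are $u^j\in Z\cap(z^j+\mathcal L)$ with $u^j/t_j\to u$ and $N(u^j)/t_j^2\to N_0(u)$.*

*Proof.* Taylor's formula gives

$$2g_*^Tz=-2\sum_l\lambda_lc_l(x^*+z)+z^T\Omega z+o(\|z\|^2), \tag{3.12}$$

and the first term on the right is nonnegative on $Z$. This proves (E1) for $w\in T$. A limit $w\notin T$ in (E1) satisfies the linearized constraints, so $g_*^Tw>0$ and the quotient tends to $+\infty$.

For the second statement, put $\delta=u-z$ and $I=\{l:n_l^T\delta=0\}$. This set contains $\mathcal E$ and all $l$ with $\lambda_l\ne0$. Let $P(x)$ be the orthogonal projector onto $\{w\in\mathcal L:c_I'(x)w=0\}$. It is $C^1$ by the rank condition, and $P(x^*)\delta=\delta$.

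Fix $\tau\in(0,1)$, and follow the flow $\dot x=P(x)\delta$ from $x^*+z^j$ for time $\tau t_j$. The flow preserves $b$ and $c_I$, and it ends at $x^*+t_j(z+\tau\delta)+o(t_j)$. For $l\notin I$, the numbers $n_l^Tz$ and $n_l^Tu$ are distinct and nonpositive, so $n_l^T(z+\tau\delta)<0$. Hence the end point is feasible for large $j$.

The sum $\sum_l\lambda_lc_l$ is constant along the flow, and it is $o(t_j^2)$ by (3.12) and the hypothesis on $z^j$. Thus the scaled values of $N$ at the end points tend to $N_0(z+\tau\delta)$. A diagonal choice with $\tau\to1$ gives $u^j$.

The same construction, with $z^j=0$ and with $\mathbb R^n$ in place of $\mathcal L$, proves (E2). □

For $w\in T$, let

$$D(w)=\{\delta\in\mathcal L:\ n_l^T\delta=0\text{ whenever }n_l^Tw=0\}.$$

These are the directions in which the linear variables can move both ways from $w$ within $T$.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.3 hold, with $0<\rho(H)<1$. Suppose that for every maximizing pair $(w,w')$ in (3.6) there is $\delta\in D(w)$ with $\delta^TMw'\ne0$. Then*

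$$\max\{\rho^E(H),\rho^A(H)\}<\rho(H).$$

*For $H=H^{GN}$, the condition on $\delta$ is $\delta_a^TB(x^*)w'_b\ne0$.*

*Proof.* When forming a limit orbit, pass also to limits $h_i$ of $(z_i^j+\bar d_i^j)/t_j$, where $\bar d_i^j$ is the step in (2.6). By Lemma 3.1 and the proof of (3.7), $h_i$ minimizes $N_0(h)-2\bar z_i^TMh$, and the corresponding scaled values of $N$ tend to $N_0(h_i)=\bar z_i^TMh_i$.

For $i\ge1$ we have $\nu_i=N_0(\bar z_i)$. Therefore (2.6), (3.4) and Lemma 3.3 give

$$V_i\le\Psi_0(u,h_i)\qquad\text{for all }u\in T\cap(\bar z_i+\mathcal L). \tag{3.13}$$

Taking $u=\bar z_i$, and comparing $h_i$ with $\beta_{i-1}\bar u_{i-1}$, we obtain

$$V_i\le\nu_i-N_0(h_i)\le(1-\beta_{i-1})\nu_i=\beta_{i-1}V_{i-1}. \tag{3.14}$$

By the proof of Theorem 3.3(i), it suffices to show that the supremum of $V_i/V_{i-1}$, over all limit orbits and indices with $V_{i-1}>0$, is less than $\bar\rho^2$.

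Suppose instead that a sequence of these ratios tends to $\bar\rho^2$. Then $\nu_i>0$ eventually, and by homogeneity we may rescale so that $\nu_i=1$. By (3.14) and $\beta_{i-1}\le\bar\rho^2$,

$$\beta_{i-1}\to\bar\rho^2,\qquad V_i\to1-\bar\rho^2,\qquad N_0(h_i)\to\bar\rho^2.$$

Along a subsequence, $\bar z_i\to w$ and $h_i\to\bar\rho w'$. Since $N_0$ is continuous on $T$, the pair $(w,w')$ attains (3.6).

For each small $\delta\in D(w)$ we eventually have $\bar z_i+\delta\in T$. Passing to the limit in (3.13) gives

$$\Psi_0(w+\delta,\bar\rho w')\ge1-\bar\rho^2=\Psi_0(w,\bar\rho w').$$

Hence $\delta^T(H_*+\Omega)w=\bar\rho\,\delta^TMw'$ for all $\delta\in D(w)$.

On the other hand, the function $u\mapsto\bar\rho N_0(u)+\bar\rho-2u^TMw'$ is nonnegative on $T$ and vanishes at $w$. Hence $\bar\rho\,\delta^T(H_*+\Omega)w=\delta^TMw'$. The two identities give $(1-\bar\rho^2)\delta^TMw'=0$ on $D(w)$, contrary to the hypothesis. □

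Finally, let $H^{GN}$ satisfy Assumption 3.1 and suppose that $T$ is a subspace, as it is under strict complementarity. Then $H_*^{GN}+\Omega$ is positive definite on $T$. Choose coordinates $(\xi,v)$ on $T$ such that $T\cap\mathcal L=\{v=0\}$ and the forms $H_*^{GN}+\Omega$ and $A+\Omega$ have the matrices

$$\begin{pmatrix}I&0\\0&K\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}I&E\\E^T&K+W\end{pmatrix}. \tag{3.15}$$

The upper left blocks agree by (2.2). We call $E$ the coupling matrix and put $C=E^TE$, with $C=0$ if $T\cap\mathcal L=\{0\}$. The reduced Hessian is $K-C+W$, and only $W$ involves second derivatives of $y$ and $\Phi$.

Let $r_i$ be the spectral radius of

$$I-(K+(i-1)C)^{-1}(K-C+W)=(K+(i-1)C)^{-1}(iC-W),\qquad i=0,1,2. \tag{3.16}$$

For $X=\mathbb R^n$ one can take $v=w_b$. Then $K=\varphi_b^TP^\perp_{\varphi_a}\varphi_b$ is Kaufman's matrix and $K+C$ is Golub and Pereyra's. The matrix of $H^{(i)}$ is the second matrix in (3.15) with $W$ replaced by $iC$. Thus $r_1=\rho(H^{(1)})$ and $r_2=\rho(H^{(2)})$ are the two factors of [10, Theorem 3.2]. The matrix $K-C$ has been used as an approximate reduced Hessian in low-rank approximation, for example in [17].

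For $0<r<1$, let $\mathcal P_r$ be the class of $C^2$ problems (1.1) which have $\rho^{GN}\le r$ and share with the given problem the set $X$, the point $x^*$, and the values of $y,\Phi,y',\Phi'$ at $b^*$.

**Theorem 3.5.** *Let Assumption 3.1 hold for $H^{GN}$, and let Assumption 3.3 hold with $T$ a subspace not contained in $\mathcal L$. Suppose $\varphi(x^*)\ne0$ and $\rho^{GN}\le r$, where $0<r<1$. Let $\kappa$ be the least eigenvalue of $K^{-1}C$.*

(i) *The matrix $K-C$ is positive definite, and $\rho^E(H^{GN})=r_0$.*

(ii) *For $i=0,1,2$,*

$$\max_{\mathcal P_r}r_i=f_i:=1-(1-r)\frac{1+\kappa/r}{1+(i-1)\kappa}. \tag{3.17}$$

*If $E$ has full column rank, then $f_0<f_1<f_2<r$. Otherwise $\kappa=0$ and all three equal $r$.*

(iii) *Let $H$ be any approximate Hessian which satisfies Assumption 3.1 and has the same value $H_*$ for all problems in $\mathcal P_r$. Then $\sup_{\mathcal P_r}\rho(H)\ge f_0$.*

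The condition on $H_*$ in (iii) holds whenever $H(x)$ is computed from $X$, $x$ and the values of $y,\Phi,y',\Phi'$ at $b$.

*Proof.* By Theorem 3.2 and (3.15), $\rho^{GN}\le r$ is equivalent to

$$r\begin{pmatrix}I&0\\0&K\end{pmatrix}\pm\begin{pmatrix}0&E\\E^T&W\end{pmatrix}\succeq0.$$

Taking Schur complements, this becomes

$$-W_r\preceq W\preceq W_r,\qquad W_r=rK-C/r. \tag{3.18}$$

In particular $C\preceq r^2K$, so $K-C\succ0$.

(i) Consider a limit orbit of Algorithm 2.1. The equality $\nu_i=N_0(\bar z_i)$ holds for $i\ge1$, and also for $i=0$ if the starting points come from (E2). For such $i$, Lemma 3.3 and (E2) give

$$\Psi_0(\bar u_i,\bar z_{i+1})\le V_i\le\Psi_0(u,w)\qquad\text{for all }u\in T\cap(\bar z_i+\mathcal L),\ w\in T.$$

Write $\bar z_i=(\xi_i,v_i)$, $u=(\xi,v_i)$ and $w=(\xi',v')$. Then

$$\Psi_0(u,w)=\|\xi+Ev'\|^2+\|\xi'+Ev_i\|^2+v_i^T(K-C)v_i+v'^T(K-C)v'+2v_i^TWv'.$$

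Minimization over $\xi,\xi',v'$ gives

$$v_{i+1}=-(K-C)^{-1}Wv_i,\qquad \xi_{i+1}=-Ev_i.$$

Since $\bar z_1$ is uniformly bounded, the factor is at most $r_0$. Taking $v_0$ to be a dominant eigenvector gives equality.

(ii) The objects $T,\Omega,K,E$ are common to all problems in $\mathcal P_r$. For a symmetric matrix $Y$, adding

$$\tfrac12(b-b^*)^TY(b-b^*)\,\frac{\varphi(x^*)}{\|\varphi(x^*)\|^2}$$

to $y(b)$ preserves the first-order data and adds $\operatorname{diag}(0,Y)$ to $A$. The map $w\mapsto w_b$ is injective on $\{\xi=0\}$. Hence every symmetric $W$ satisfying (3.18) occurs in $\mathcal P_r$.

For $v\ne0$, put $\chi=v^TCv/v^TKv\in[\kappa,r^2]$. By (3.18),

$$\frac{|v^T(iC-W)v|}{v^T(K+(i-1)C)v}\le\frac{r+(i-1/r)\chi}{1+(i-1)\chi}=1-(1-r)\frac{1+\chi/r}{1+(i-1)\chi}.$$

The right side decreases in $\chi$, because $1/r>i-1$. Thus $r_i\le f_i$. Equality holds for $W=-W_r$, with $v$ an eigenvector belonging to $\kappa$. The remaining assertions follow from (3.17).

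(iii) Let $A_\pm$ be the second matrix in (3.15) for $W=\pm W_r$. Suppose $\rho(H)\le\tau<1$ for both problems. By Theorem 3.2, on $T$,

$$(1-\tau)(H_*+\Omega)\preceq A_\pm\preceq(1+\tau)(H_*+\Omega).$$

Hence $(1-\tau)A_+\preceq(1+\tau)A_-$. Minimizing both quadratic forms over $\xi$ gives

$$(1-\tau)(K-C+W_r)\preceq(1+\tau)(K-C-W_r),$$

that is, $W_r\preceq\tau(K-C)$. An eigenvector belonging to $\kappa$ now gives $\tau\ge(r-\kappa/r)/(1-\kappa)=f_0$. □

## 4. Test Problems

We compare the methods on four problems which can be analyzed by hand. In the first three, $0<\epsilon<1/3$, $x^*=0$ and

$$\varphi(x)=\begin{pmatrix}G^{1/2}x\\ 1-\frac12x^TMx\end{pmatrix},\qquad G\succ0,\quad M_{aa}=0.$$

This residual is affine in $a$, and $g_*=0$, $H^{GN}_*=G$, $A=G-M$. In each case $X$ is a polyhedral cone, so $N_0(w)=w^TGw$ on $X$ for the Gauss-Newton method.

**Problem 1.** (One linear constraint) Let $p=q=1$, $h=\epsilon^{-1/2}$, $G=I$, and

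$$x^TMx=2hab-(4+\epsilon+4/\epsilon)b^2,\qquad X=\{a=2hb\}.$$

For $w=(2h,1)$ we find $w^TGw=(4+\epsilon)/\epsilon$, $w^TAw=(1+\epsilon)w^TGw$ and $w^TH_*^{(i)}w=(i+\epsilon)/\epsilon$. By Theorem 3.2,

$$\rho^{GN}=\epsilon,\qquad \rho(H^{(1)})=3+\epsilon,\qquad \rho(H^{(2)})=\frac{2+4\epsilon+\epsilon^2}{2+\epsilon}>1.$$

Thus the condition $X+U=X$ in Theorem 3.3(ii) cannot be dropped.

**Problem 2.** (Variable projection with nonnegativity) Let $p=q=2$, $X=\mathbb R^4_+$, and

$$x^TGx=(a_1+b_2)^2+(a_2+b_1)^2+\epsilon^2\|b\|^2,\qquad x^TMx=2\epsilon\,[a_1b_1+a_2b_2-(b_1-b_2)^2].$$

On $X$ we have $x^TGx\ge\|x\|^2$. The positive entries of each row of $M$ sum to at most $3\epsilon$. Hence $\rho^{GN}\le3\epsilon$.

Consider variable projection in the following form. Eliminate $a$ by nonnegative least squares, form the reduced Jacobian from the columns with positive coefficients, and minimize the reduced model over $b\ge0$.

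At $b=(t,0)$ with small $t>0$, elimination gives $a=(\epsilon t+O(t^2),0)$, with a positive multiplier for $a_2$. The reduced gradient is $t(1+2\epsilon,-\epsilon)+O(t^2)$. The model matrix is $\operatorname{diag}(1+i\epsilon^2,\epsilon^2)+O(t)$, where $i=1$ for Kaufman's step and $i=2$ for Golub and Pereyra's. Since $2\epsilon>i\epsilon^2$, the next point is $b=(0,t/\epsilon+O(t^2))$. By symmetry the pattern repeats, and both factors are at least $1/\epsilon$.

**Problem 3.** (Exact adjustment of the linear variables) Let $p=q=2$, $X=\mathbb R^4_+$, and

$$x^TGx=\|a-b\|^2+\epsilon^4\|b\|^2,\qquad x^TMx=-4(a+b)^Tb+2\epsilon^3[(b_1-a_1)b_2+(b_2-a_2)b_1].$$

The first term of $M$ gives a nonpositive bilinear form on $X\times X$. The second has norm $\epsilon$ in the $G$-orthonormal coordinates $(b-a,\epsilon^2b)$. Hence $\rho^{GN}\le\epsilon$.

Now minimize $\psi$ over $a\ge0$ before each constrained Gauss-Newton step. At $b=(t,0)$ this gives $a=0$, since there $\nabla_a\psi=t(1,\epsilon^3)+O(t^2)>0$. To leading order, the Gauss-Newton step then minimizes

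$$\tfrac12w^TGw-t\,(-2,-\epsilon^3,-4,2\epsilon^3)\,w\qquad\text{over }w\ge0.$$

The solution is $t(0,1/\epsilon-\epsilon^3,0,1/\epsilon)$, and both active bounds have positive multipliers. So the next point again has $b=(0,t/\epsilon+O(t^2))$, and the factor is at least $1/\epsilon$.

**Problem 4.** (Orthogonal line fitting) Let $X=\mathbb R^{p+1}$ and $\varphi_j=y_j-a_j(\cos b,\sin b)^T$ for $j=1,\dots,p$. The points $y_j\in\mathbb R^2$ satisfy $\sum_jy_jy_j^T=\operatorname{diag}(1,\kappa)$ with $0<\kappa<1$. At the solution $b^*=0$, $a_j^*=(y_j)_1$, the residual is nonzero, and $K=1$, $C=\kappa$, $W=0$. The factors follow from (3.16) and (3.18).

**Table 4.1:** Convergence factors.

| Problem | Gauss-Newton | Earlier structured method | Its factor | Algorithm 2.1 with $H^{GN}$ |
|---|---|---|---|---|
| P1 | $\epsilon$ | $H^{(1)}$, $H^{(2)}$ | $>1$ | $\le\epsilon$ |
| P2 | $\le3\epsilon$ | Kaufman, Golub-Pereyra | $\ge1/\epsilon$ | $\le3\epsilon$ |
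| P3 | $\le\epsilon$ | exact adjustment of $a$ | $\ge1/\epsilon$ | $\le\epsilon$ |
| P4 | $\sqrt\kappa$ | $H^{(1)}$, $H^{(2)}$ | $\kappa$, $\ 2\kappa/(1+\kappa)$ | $0$ |

The first three entries of the last column hold for Algorithm 2.2 as well. All factors refer to unit steps, so they do not conflict with global convergence theorems for line search methods, such as those in [15].

## 5. Discussions

Choosing the linearization point to minimize the sum of the current and the predicted objective values extends the comparison of Ruhe and Wedin, and of Liu and Yuan, to coupled, degenerate and nonconvex constraints under Assumptions 3.1 and 3.2. In the setting of Theorem 3.5, the same choice gives a worst-case factor which no first-order approximate Hessian in (2.1) can improve.

The comparison with the Gauss-Newton method holds problem by problem, but it requires $\rho^{GN}<1$. The comparison with variable projection is a worst-case one: on an individual problem Kaufman's method can be faster, since $r_1=0$ when $W=C$. The doubled subproblem also costs more than (2.1), and for nonconvex $X$ its global solution may be difficult. The methods are therefore most likely to be useful when evaluating $y$, $\Phi$ and their derivatives dominates the work. Globalization, nonisolated solutions and computational testing are not treated here.

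## References

[1] G. Chen, P. Xue, M. Gan, J. Chen, W. Guo and C.L.P. Chen, Variable projection algorithms: theoretical insights and a novel approach for problems with large residual, arXiv:2402.13865, 2024.

[2] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[3] G.H. Golub and V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, *SIAM J. Numer. Anal.*, **10** (1973), 413-432.

[4] J.H. Hong, C. Zach and A. Fitzgibbon, Revisiting the variable projection method for separable nonlinear least squares problems, *Proc. IEEE CVPR*, 2017.

[5] R. Janin, Directional derivative of the marginal function in nonlinear programming, *Math. Program. Study*, **21** (1984), 110-126.

[6] L. Kaufman, A variable projection method for solving separable nonlinear least squares problems, *BIT*, **15** (1975), 49-57.

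[7] L. Kaufman and V. Pereyra, A method for separable nonlinear least squares problems with separable nonlinear equality constraints, *SIAM J. Numer. Anal.*, **15** (1978), 12-20.

[8] T. van Leeuwen and A. Aravkin, Non-smooth variable projection, arXiv:1601.05011, 2016.

[9] J. Liang, J. Fadili and G. Peyré, Activity identification and local linear convergence of forward-backward-type methods, *SIAM J. Optim.*, **27** (2017), 408-437.

[10] X. Liu and Y. Yuan, On the separable nonlinear least squares problems, *J. Comput. Math.*, **26** (2008), 390-403.

[11] S. Poljak and D. Turzík, On an application of convexity to discrete systems, *Discrete Appl. Math.*, **13** (1986), 27-32.

[12] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[13] A. Ruhe and P.Å. Wedin, Algorithms for separable nonlinear least squares problems, *SIAM Rev.*, **22** (1980), 318-337.

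[14] A. Seeger and D. Sossa, Cone-constrained singular value problems, *J. Convex Anal.*, **30** (2023), 1285-1306.

[15] P. Shearer and A.C. Gilbert, A generalization of variable elimination for separable inverse problems beyond least squares, *Inverse Probl.*, **29** (2013), 045003.

[16] D.M. Sima and S. Van Huffel, Separable nonlinear least squares fitting with linear bound constraints and its application in magnetic resonance spectroscopy data quantification, *J. Comput. Appl. Math.*, **203** (2007), 264-278.

[17] P. Terray, Variable projection framework for the reduced-rank matrix approximation problem by weighted least-squares, arXiv:2505.03347, 2025.

[18] A. Themelis, L. Stella and P. Patrinos, Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms, *SIAM J. Optim.*, **28** (2018), 2274-2303.

[19] T. Vu and R. Raich, On asymptotic linear convergence of projected gradient descent for constrained least squares, arXiv:2112.11760, 2021.

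[20] E. Zangrando, S. Venturini, F. Rinaldi and F. Tudisco, Constrained variable projection for structured problems, arXiv:2606.23939, 2026.
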